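\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{An Integrally Convex Function\\ without an Integrally Convex Lift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moriguchi and Murota proved that integral convexity is preserved by projection and by convolution with a separable convex function. We ask whether these operations, together with the addition of separable convex functions, generate all integrally convex functions from integrally convex sets. This would give a discrete substitute for the epigraph. The answer is negative even for finite domains. For a suitable $n$, we construct an integer-valued integrally convex function on $\{0,1,\ldots,6\}^n$ that is not the projection of any separable convex function restricted to any integrally convex set, however many auxiliary variables are used. In contrast, such a representation exists for every integer-valued integrally convex function with a finite domain on which at most one variable takes more than two values.
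\end{abstract}

{\bf Keywords}: Discrete convex analysis, Integrally convex function, Projection, Epigraph, Auxiliary variables

\section{Introduction}

Integral convexity, introduced by Favati and Tardella \cite{FT}, covers the main function classes of discrete convex analysis \cite{Mbook}, including separable convex, L$^\natural$-convex and M$^\natural$-convex functions. A function $f:\ZZ^n\to\RR\cup\{+\infty\}$ is integrally convex if its convex envelopes on the unit cubes of the lattice fit together into a convex function. A set is integrally convex if its indicator function is. See \cite{MT} for a survey.

In ordinary convex analysis, functions reduce to sets: $f(x)$ is the infimum of $y$ over the points $(x,y)$ of the epigraph. Moriguchi and Murota \cite[Remark 3.1]{MM} note that integral convexity has no simple description by epigraphs, and they prove their projection theorem for sets and for functions separately.

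Their theorem suggests a much more generous substitute for the epigraph. We define a {\em lift} of $f$ to be an integrally convex set $S\subseteq\ZZ^{n+m}$ together with a separable convex function $\Phi$ on $\ZZ^{n+m}$ such that
\begin{equation}\label{lift}
 f(x)=\inf\{\Phi(x,y)\mid (x,y)\in S\}\qquad(x\in\ZZ^n).
\end{equation}
The number $m$ is unrestricted, $S$ may be unbounded, and $\Phi$ may take arbitrary real values. Every function with a lift is integrally convex, by the projection theorem. Our subject is the converse.

The closest earlier results are these.
\begin{itemize}
\item Integral convexity is preserved by projection and by convolution with a separable convex function \cite{MM}, and by direct sum and splitting \cite{Mnet}.
\item Some submodular function on $\{0,1\}^4$ is not the projection of any sum of submodular functions of two Boolean variables (\v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ}).
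\item Some valuated matroid cannot be obtained from a matroid by induction through a weighted bipartite graph followed by contraction (Husi\'c, Loho, Smith and V\'egh \cite{HLSV}).
\end{itemize}
The last two results answer analogous questions for L- and M-convexity. They do not answer ours. Both examples are defined on a unit cube, where every function has a lift in the sense of \eqref{lift}. To our knowledge, the question for integrally convex functions with finite domains has not been settled before.

We prove the following.
\begin{itemize}
\item The functions with lifts are exactly those generated from integrally convex sets by projection, by addition of and convolution with separable convex functions, by direct sum, and by splitting (Proposition~\ref{closure}).
\item An integer-valued integrally convex function with a finite domain has a lift if at most one variable takes more than two values (Proposition~\ref{positive}).
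\item For some $n$, there is an integer-valued integrally convex function with effective domain $\{0,\ldots,6\}^n$ that has no lift (Theorem~\ref{main}).
\end{itemize}
The last statement is the main result. It shows that the closure theorems of \cite{MM}, even with the later ones of \cite{Mnet}, cannot be strengthened to a construction of all integrally convex functions from sets.

Section~\ref{prelim} collects the results we use. Section~\ref{lifts} treats general properties of lifts, and Section~\ref{example} gives the counterexample. Section~\ref{concl} lists the cases that remain open.

\section{Preliminaries}\label{prelim}

\subsection{Basic definitions and notation}

All functions are assumed to have a nonempty effective domain $\dom f=\{x\mid f(x)<+\infty\}$ and never to take the value $-\infty$. Operations are applied only when the result has these properties. A function is {\em separable convex} if it is a sum $\sum_j\varphi_j(x_j)$ of univariate discrete convex functions.

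The {\em projection} of $f(x,y)$ is $\inf_y f(x,y)$. The {\em convolution} of $f$ and $\varphi$ is $\inf_z\{f(x-z)+\varphi(z)\}$. The {\em direct sum} of $f_1$ and $f_2$ is $f_1(x)+f_2(y)$. A {\em splitting} of a set or function replaces each variable by a sum of one or more new variables, with disjoint groups for different variables.

For $x\in\RR^n$ let $N(x)=\{z\in\ZZ^n\mid \|z-x\|_\infty<1\}$. It is convenient to write convex combinations as expectations. A {\em rounding} of $x$ is a random vector $X$ with values in $N(x)$ and with $\EE X=x$.

\subsection{Integrally convex sets and functions}

The local convex extension of $f$ is
\[
 \tilde f(x)=\min\{\EE f(X)\mid X\text{ is a rounding of }x\},
\]
and $f$ is {\em integrally convex} if $\tilde f$ is convex. A nonempty set $S\subseteq\ZZ^n$ is integrally convex if every point of $\conv S$ has a rounding with values in $S$.

Integral convexity of sets is clearly preserved by translation, by sign inversion or duplication of a coordinate, and by nonempty intersection with an integer box. For a separable convex $\Phi$, we have $\EE\Phi(X)=\tilde\Phi(x)$ for every rounding $X$ of $x$. Hence adding $\Phi$ to a function preserves integral convexity.

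\begin{theorem}[{\cite[Theorems 3.3 and 4.2]{MM}}]\label{mm}
Let $f$ be integrally convex. Then every projection of $f$, and every convolution of $f$ with a separable convex function, is integrally convex.
\end{theorem}

\begin{theorem}\label{known}
{\rm (a)} Splittings and Cartesian products of integrally convex sets are integrally convex {\rm\cite[Sections 3.1 and 3.2]{Mnet}}.

{\rm (b)} The convex hull of an integrally convex set is a polyhedron {\rm\cite[Section 2.3]{MT}}.

{\rm (c)} A nonempty set $S$ is integrally convex if $(x+x')/2$ has a rounding with values in $S$ whenever $x,x'\in S$ and $\|x-x'\|_\infty\ge2$ {\rm\cite[Theorem 2.1]{MT}}.
\end{theorem}

\section{Lifts}\label{lifts}

\subsection{Operations and a normal form}

\begin{proposition}\label{closure}
The functions with lifts form the smallest class that contains the indicator functions of integrally convex sets and is closed under projection, addition of a separable convex function, convolution with a separable convex function, direct sum, and splitting.
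\end{proposition}

\begin{proof}
By \eqref{lift}, a function with a lift belongs to that smallest class. Conversely, the indicator function of an integrally convex set has a lift. Projection only turns some variables into auxiliary ones, and an added separable convex function is absorbed into $\Phi$. Direct sums are covered by Theorem~\ref{known}(a).

For splitting, duplicate the coordinates $x$ of $S$, split one copy, and regard the other copy as auxiliary. The same construction, with sign inversions, shows that
\[
 \{(x,z,x',y)\mid (x',y)\in S,\ x'=x-z\}
\]
is integrally convex. With the objective $\Phi(x',y)+\varphi(z)$, this set is a lift of the convolution of $f$ and $\varphi$.
\end{proof}

\begin{lemma}\label{binary}
Suppose that $f$ has a lift and that $\dom f$ is finite. Then, for some $m$, there are an integrally convex set $S\subseteq \dom f\times\{0,1\}^m$, a number $\gamma_0$, and a vector $\gamma\in\RR^m$ such that
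\begin{equation}\label{binlift}
 f(x)=\gamma_0+\min\{\gamma\cdot y\mid(x,y)\in S\}\qquad(x\in\dom f).
\end{equation}
\end{lemma}

\begin{proof}
Take a lift $(S,\Phi)$ and write $z=(x,y)$ and $\Phi(z)=\sum_j\varphi_j(z_j)$. Intersect $S$ with the box $\dom\Phi$, and then extend each $\varphi_j$ to a finite convex function on $\ZZ$. Now $\Phi$ is finite and $S$ projects onto $\dom f$.

We first arrange that the infimum is attained. For $x\in\dom f$, let $S_x$ be the set of points of $S$ with first part $x$. It is integrally convex, so $\tilde\Phi\ge f(x)$ on $\conv S_x$. Separate the strict epigraph of the finite convex function $\tilde\Phi$ from $\conv S_x\times\{f(x)\}$. This gives an affine minorant of $\tilde\Phi$ that is at least $f(x)$ on $S_x$. By separability, there are then affine functions $\ell^x_j\le\varphi_j$ with $\sum_j\ell^x_j(z_j)\ge f(x)$ on $S_x$.

Replacing each $\varphi_j$ by $\max_{x\in\dom f}\ell^x_j$ therefore preserves \eqref{lift}. It also makes $\tilde\Phi$ polyhedral. By Theorem~\ref{known}(b), $\tilde\Phi$ now attains its minimum on $\conv S_x$, and a rounding gives a minimizer in $S_x$.

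Intersect $S$ with a finite box $\prod_j[l_j,u_j]$, where $l_j<u_j$, that contains a minimizer for each $x$. Duplicate the coordinates $x$, and substitute
\[
 z_j=l_j+\sum_{k=1}^{u_j-l_j}y_{jk},\qquad y_{jk}\in\{0,1\}.
\]
The resulting set is integrally convex by Theorem~\ref{known}(a). Put $\gamma_0=\Phi(l)$ and $\gamma_{jk}=\varphi_j(l_j+k)-\varphi_j(l_j+k-1)$. Since $\gamma_{jk}$ is nondecreasing in $k$, the minimum of $\gamma_0+\gamma\cdot y$ for a given $z$ is $\Phi(z)$.
\end{proof}

\subsection{Functions that have lifts}

\begin{proposition}\label{positive}
{\rm (a)} Every function with $\dom f\subseteq\{0,1\}^n$ has a lift.

{\rm (b)} Every integer-valued integrally convex function whose effective domain is a finite subset of $\ZZ\times\{0,1\}^{n-1}$ has a lift.
\end{proposition}

\begin{proof}
(a) Attach to each $x\in\dom f$ its own unit vector $y$, with cost $f(x)$. The resulting set lies in a unit cube and is thus integrally convex.

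(b) We may assume that $0\le x_1\le K$ and $0\le f(x)\le R$ on $\dom f$, where $R$ is a positive integer. Write $|y|$ for the sum of the components of $y$, and put
\[
 S=\{(x,y)\in\dom f\times\{0,1\}^{(2K+1)R}\mid f(x)\le |y|-2Rx_1\le R\}.
\]
Then \eqref{lift} holds with $\Phi(x,y)=|y|-2Rx_1$. We verify the condition of Theorem~\ref{known}(c).

Let $(x,y),(x',y')\in S$ with $t=x_1-x_1'\ge2$, and let $(\bar x,\bar y)$ be their midpoint. There is a rounding $X$ of $\bar x$ with $\EE f(X)\le\Phi(\bar x,\bar y)\le R$. Hence we can choose a random variable $\Theta\in\{f(X),R\}$ with $\EE\Theta=\Phi(\bar x,\bar y)$. The integer $\kappa=2RX_1+\Theta$ has mean $|\bar y|$. Since $|X_1-\bar x_1|\le t/2-1$, it differs from its mean by at most
\[
 2R(t/2-1)+R=Rt-R\le(|y|-|y'|)/2.
\]
Thus $|y'|\le\kappa\le|y|$. Given $X$ and $\Theta$, choose $Y$ uniformly among the binary vectors that have $|Y|=\kappa$ and agree with $y$ wherever $y$ and $y'$ agree. By symmetry $\EE Y=\bar y$. So $(X,Y)$ is a rounding of the midpoint with values in $S$.
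\end{proof}

\section{A Function without a Lift}\label{example}

\subsection{Results}

\begin{theorem}\label{main}
For some $n$, there is an integer-valued integrally convex function $g$ with $\dom g=\{0,1,\ldots,6\}^n$ that has no lift.
\end{theorem}

\begin{corollary}
The operations of Proposition~\ref{closure}, applied to integrally convex sets of arbitrary dimension, do not generate all integrally convex functions on finite boxes.
\end{corollary}

The corollary is immediate from Proposition~\ref{closure}. The theorem is proved in Section~\ref{proof}, after the preparations of Sections~\ref{cube}--\ref{rigid}. The argument has three parts.
\begin{enumerate}
\item We construct a function that is constant in two directions, together with a signed sum $\mu$ of four function values, for which $\mu(g)=3$.
\item Given a lift, minimizing an integer linear form over its optimal fibers produces new integer-valued functions. If such a function is constant along a suitable segment in either direction, its value of $\mu$ is divisible by $3$.
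\item After passing to a minimal subcube, we divide the auxiliary variables into two groups, one for each direction. Changing one coefficient by $1$ changes $\mu$ by at most $2$. So neither group contributes to $\mu$, which forces $\mu(g)=0$.
\end{enumerate}

\subsection{A function on a unit cube}\label{cube}

Let $\Lambda=\{4,\ldots,16\}\times\{0,\ldots,8\}$. The points of $\Lambda\cap4\ZZ^2$ are called {\em nodes}, and those of $\Lambda\cap2\ZZ^2$ are called {\em marks}. Two points of $\Lambda$ are {\em neighbors} if their $\ell_1$-distance is $1$. Color the nodes by
\[
 \col(4i,0)=0,\qquad\col(4i,4)=i,\qquad\col(4i,8)=1\qquad(i=1,2,3,4).
\]
Every other point receives the color of the node obtained by rounding its coordinates to the nearest multiples of $4$, with ties rounded up. For $\xi,\eta\in\Lambda$ put
\[
 r_0(\xi,\eta)=E_{\col\xi,\,\col\eta},\qquad
 (E_{ij})_{i,j=0}^4=\begin{pmatrix}
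 0&0&0&0&0\\1&1&0&0&0\\2&1&1&0&0\\3&1&1&1&0\\4&1&1&1&1
 \end{pmatrix}.
\]

For a function $h$ on $\Lambda\times\Lambda$ write
\[
 \Delta h(\xi,\xi';\eta,\eta')=h(\xi,\eta)-h(\xi,\eta')-h(\xi',\eta)+h(\xi',\eta').
\]
The {\em star} of a mark consists of the points of $\Lambda$ at $\ell_\infty$-distance at most $1$ from it. An ordered pair of marks is {\em good} if $\Delta r_0$ vanishes on the product of their stars, and {\em bad} otherwise. On that product, for a good pair, $r_0$ is the sum of a function of $\xi$ and a function of $\eta$.

We call $(\xi,\xi';\eta,\eta')$ an {\em elementary rectangle} if $(\xi,\eta)$ is a good pair, $\xi'$ is a neighbor of $\xi$, and $\eta'$ is a neighbor of $\eta$. Finally, put $a_0=(4,0)$ and $a_i=(4i,4)$ for $i=1,2,3,4$, and define
\[
 \mu(h)=\Delta h(a_4,a_0;a_0,a_1).
\]
Note that $\mu(r_0)=3$.

\begin{lemma}\label{three}
If $h:\Lambda\times\Lambda\to\ZZ$ satisfies $\Delta h=0$ on every elementary rectangle, then $\mu(h)\in3\ZZ$.
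\end{lemma}

\begin{proof}
Call two nodes {\em linked} if their $\ell_1$-distance is $4$. Let $\xi,\xi'$ be linked and let $\eta,\eta'$ be linked. We claim that
\begin{equation}\label{links}
 \Delta r_0(\xi,\xi';\eta,\eta')=0\quad\Longrightarrow\quad\Delta h(\xi,\xi';\eta,\eta')=0.
\end{equation}
The star of a mark on the segment $[\xi,\xi']$ contains only the colors of $\xi$ and $\xi'$, and similarly for $[\eta,\eta']$. Under the hypothesis, every pair of marks on the two segments is therefore good. Each unit step of a segment has a mark as an endpoint. Adding the equations of sixteen elementary rectangles proves \eqref{links}.

In particular, \eqref{links} applies when $\xi,\xi'$ have the same color, or when $\eta,\eta'$ do. The set of all nodes is connected by links, and so is each color class of nodes. Hence, on nodes, $\Delta h$ depends only on the four colors.

The color pairs $01$, $02$, $03$, $04$, $12$, $23$, $34$, $41$ all occur on links. Put $H_{ij}=h(a_i,a_j)$. For $i=1,2,3,4$, the difference $E_{ij}-E_{i-1,j}$ equals $1$ for $j\in\{0,i\}$ and $0$ for the other three colors. Those three colors form a path in the cycle $1,2,3,4$. By \eqref{links} there are integers $\nu_i,\lambda_i$ such that
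\[
 H_{ij}-H_{i-1,j}=\begin{cases}\nu_i+\lambda_i&(j\in\{0,i\}),\\ \nu_i&(\text{otherwise}).\end{cases}
\]
With $\nu=\sum_i\nu_i$, summation gives
\[
 H_{40}-H_{00}=\nu+\sum_{i=1}^4\lambda_i,\qquad H_{4j}-H_{0j}=\nu+\lambda_j\quad(j\ge1).
\]
Since $E_{4j}-E_{0j}=1$ for all $j\ge1$, \eqref{links} shows that $\lambda_1=\cdots=\lambda_4$. Thus $\mu(h)=3\lambda_1$.
\end{proof}

For $u=(\xi,\eta)\in\Lambda\times\Lambda$ and $\alpha\in\{0,1\}^2$ define
\[
 r(u,\alpha)=\begin{cases}
 -7&(u\text{ is a bad pair of marks}),\\
 r_0(u)+\alpha_1[\xi\text{ is a mark}]+\alpha_2[\eta\text{ is a mark}]&(\text{otherwise}),
 \end{cases}
\]
where $[\,\cdot\,]$ is $1$ for a true statement and $0$ for a false one. In the second case $0\le r\le6$.

Divide the components of $b\in\{0,1\}^{40}$ into four blocks of sizes $12,8,12,8$. Let $u(b)\in\Lambda\times\Lambda$ be $(4,0,4,0)$ plus the vector of block sums, and put
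\[
 k(b,\alpha)=14\|u(b)\|_2^2+r(u(b),\alpha).
\]

\begin{lemma}\label{affine}
For every $p\in\RR^{40}$, the function
\[
 m_p(\alpha)=\min\{k(b,\alpha)-p\cdot b\mid b\in\{0,1\}^{40}\}
\]
is affine on $\{0,1\}^2$.
\end{lemma}

\begin{proof}
Minimizing first over the vectors $b$ with given $u(b)=u$, we get
\[
 m_p(\alpha)=\min_u\{\chi(u)+r(u,\alpha)\},\qquad\chi(u)=\sum_{i=1}^4\chi_i(u_i).
\]
Here $\chi_i(u_i)$ is $14u_i^2$ plus the sum of the appropriate number of smallest entries of $-p$ in block $i$. Its second differences are at least $28$.

Since $-7\le r\le6$, a minimizer $u$ for any $\alpha$ satisfies $\chi_i(u_i)\le\min\chi_i+13$. The integers satisfying this inequality form an interval. It has at most two points, since three would give a second difference of at most $26$. So the minimizers for all $\alpha$ lie in one product of two unit squares of $\Lambda$, and we restrict $u$ to this product. Each square contains exactly one mark; call these marks $\xi^\circ$ and $\eta^\circ$.

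If $(\xi^\circ,\eta^\circ)$ is good, the objective is the sum of a function of $(\xi,\alpha_1)$ and a function of $(\eta,\alpha_2)$. The assertion follows.

Suppose that the pair is bad. Assume that $(\xi^\circ,\eta)$ with $\eta\ne\eta^\circ$ is a minimizer for some $\alpha$, and that $(\xi,\eta^\circ)$ with $\xi\ne\xi^\circ$ is a minimizer for some $\alpha'$. Then
\[
 \chi(\xi^\circ,\eta)\le\chi(\xi^\circ,\eta^\circ)-7,\qquad
 \chi(\xi,\eta^\circ)\le\chi(\xi,\eta)+6.
\]
Their sum contradicts the separability of $\chi$. Thus one of these two types of points never contains a minimizer and can be discarded. The remaining values are all independent of $\alpha_1$, or all independent of $\alpha_2$. Hence $m_p$ depends on at most one binary variable and is affine.
\end{proof}

From now on we identify $u\in\Lambda\times\Lambda$ with the vector $b$ that has $u(b)=u$ and has its ones first in each block. Moving $\xi$ or $\eta$ to a neighbor then changes one component of $b$. The star of a node has a single color, so every pair of nodes is good. Consequently
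\begin{equation}\label{muk}
 \mu(k(\,\cdot\,,0))=\mu(r_0)=3.
\end{equation}

Let $e_1=(1,0)$ and $e_2=(0,1)$. Define a graph on the triples $(\xi,\eta,\alpha)$ with $\alpha\in\{0,e_1,e_2\}$ by the following edges:
\begin{enumerate}
\item $(\xi,\eta,0)$ is joined to $(\xi,\eta,e_1)$ and to $(\xi,\eta,e_2)$.
\item If $\xi$ is a mark and $(\xi,\eta)$ is not a bad pair, then $(\xi,\eta,0)$ is joined to $(\xi',\eta,e_1)$ for every neighbor $\xi'$ of $\xi$.
\item If $\eta$ is a mark and $(\xi,\eta)$ is not a bad pair, then $(\xi,\eta,0)$ is joined to $(\xi,\eta',e_2)$ for every neighbor $\eta'$ of $\eta$.
\end{enumerate}
Let $\Gamma$ be the component containing $\omega_0=(a_0,a_0,0)$, and let $L$ be its diameter.

\begin{lemma}\label{connected}
If each of $\xi,\eta$ is a mark or a neighbor of a mark, and $(\xi,\eta)$ is not a bad pair, then $(\xi,\eta,\alpha)\in\Gamma$ for $\alpha=0,e_1,e_2$.
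\end{lemma}

\begin{proof}
The marks and their neighbors are connected by unit steps between a mark and a neighbor. Such a step of $\xi$ or $\eta$ is realized by two edges, provided that neither end is a bad pair. From any pair in the statement, we can thus move both points off the marks. While one point is not a mark, the other can move freely. So all these pairs, including $(a_0,a_0)$, lie in one component.
\end{proof}

\subsection{Construction of the function}

Put $T=2L+12$. Consider the network with vertices $v_i,v_i'$ $(i\in\ZZ/T\ZZ)$ and $o_1,o_1',o_2,o_2'$, and with the following arcs:
\begin{itemize}
\item a cycle $C$ of arcs $v_i\to v_{i+1}$, and a cycle $C'$ of arcs $v_{i+1}'\to v_i'$;
\item a {\em bridge} $v_i\to v_j'$ for all $i,j$;
\item two {\em special arcs} $o_1\to o_1'$ and $o_2\to o_2'$;
\item arcs $v\to o_l$ and $o_l'\to v$, for $l=1,2$ and every vertex $v$ of $C$ or $C'$.
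\end{itemize}
The arcs of $C$ and $C'$ have capacity $6$, and all other arcs have capacity $1$. Let $W$ be the set of feasible nonnegative integer flows of value $1$ from $v_0$ to $v_0'$. It is integrally convex, because flow polytopes with integer lower and upper bounds are integral. For $w\in W$, let $\alpha(w)\in\{0,1\}^2$ be the flows on the special arcs. Define
\begin{equation}\label{deff}
 f(b,w)=k(b,\alpha(w)),\qquad\dom f=\{0,1\}^{40}\times W,
\end{equation}
and let $n$ be the number of variables of $f$.

\begin{lemma}\label{fic}
The function $f$ is integrally convex.
\end{lemma}

\begin{proof}
Let $\bar b\in[0,1]^{40}$ and $\bar w\in\conv W$. Fix the distribution $\nu$ of any rounding of $\bar w$ with values in $W$. Minimize the expectation of $f$ over the distributions on $\{0,1\}^{40}\times W$ whose second marginal is $\nu$ and whose first component has mean $\bar b$. All of them are roundings of $(\bar b,\bar w)$. By linear programming duality and Lemma~\ref{affine}, the minimum is
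\[
 \max_p\Bigl\{p\cdot\bar b+\sum_w\nu(w)\,m_p(\alpha(w))\Bigr\}
 =\max_p\{p\cdot\bar b+m_p(\alpha(\bar w))\},
\]
where $m_p$ is extended affinely. This value does not depend on $\nu$, so it equals $\tilde f(\bar b,\bar w)$. Thus $\tilde f$ is a maximum of affine functions on the convex set $[0,1]^{40}\times\conv W$, and it is $+\infty$ elsewhere.
\end{proof}

We extend $f$ to a box by an $\ell_1$-penalty, as in \cite[Remark 4.2]{MM}. Since $\dom f$ is finite, $\tilde f$ is, on $\conv(\dom f)$, the maximum of a finite family $\mathcal L$ of affine functions. Take an integer $\rho$ larger than the $\ell_\infty$-norms of all their gradients, and put
\begin{equation}\label{defg}
 g(x)=\min\{f(z)+\rho\|x-z\|_1\mid z\in\dom f\},\qquad\dom g=\{0,\ldots,6\}^n.
\end{equation}
This function is integer-valued, and it is integrally convex by Theorem~\ref{mm}. For $\ell\in\mathcal L$ and $z\in\dom f$ we have $f(z)+\rho\|x-z\|_1\ge\ell(x)$, with strict inequality if $x\ne z$. Therefore
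\begin{equation}\label{ext}
 g=f\ \text{ on }\dom f,\qquad g>\ell\ \text{ outside }\dom f\quad(\ell\in\mathcal L).
\end{equation}

We next name some flows. Let $0\le s,t\le6T$ be integers and let $\alpha\in\{0,e_1,e_2\}$. Define $w(s,t,\alpha)\in W$ as the flow of the following walk. It starts at $v_0$ and follows $s$ arcs of $C$. It then crosses from $v_s$ to $v_t'$, by the bridge if $\alpha=0$ and through $o_l,o_l'$ if $\alpha=e_l$. Finally, it follows $t$ arcs of $C'$ to $v_0'$. For $\omega=(\xi,\eta,\alpha)\in\Gamma$ put
\[
 x(\omega,s,t)=(\xi,\eta,w(s,t,\alpha))\in\dom f.
\]
Increasing $s$ by $T$ adds the unit flow $d$ around $C$ and does not change $f$.

The network has a symmetry: reverse all arcs, and exchange primed and unprimed vertices. The induced permutation of the variables preserves $f$ and exchanges $x(\omega,s,t)$ with $x(\omega,t,s)$.

\subsection{Rigid quadruples}\label{rigid}

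A quadruple $(x,x';\hat x,\hat x')$ of points of $\dom f$ is called {\em rigid} if
\[
 x+x'=\hat x+\hat x',\qquad f(x)+f(x')=f(\hat x)+f(\hat x'),
\]
and every rounding $X$ of $(x+x')/2$ with $\EE f(X)\le(f(x)+f(x'))/2$ takes the values $\hat x$ and $\hat x'$ with probability $1/2$ each. A function $F:\dom f\to\RR$ is called {\em admissible} if
\begin{equation}\label{adm}
 F(x)+F(x')\ge F(\hat x)+F(\hat x')
\end{equation}
for every rigid quadruple. The use of inequalities that survive minimization over auxiliary variables is in the spirit of the multimorphisms used in \cite{ZCJ}.

A {\em circuit} is the signed incidence vector of a simple cycle of the network, whose arcs may be traversed in either direction. A circulation supported on such a cycle is a multiple of the circuit. Hence, for $w,w'\in W$,
\begin{equation}\label{circuit}
 w-w'\text{ is a circuit}\quad\Longrightarrow\quad W\cap N((w+w')/2)=\{w,w'\}.
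\end{equation}

For $0\le s\le5T$, define the slope of $F$ in the direction $d$ by
\[
 \sigma(\omega,s,t)=F(x(\omega,s+T,t))-F(x(\omega,s,t)).
\]

\begin{lemma}\label{monotone}
Let $F$ be admissible. Suppose that $\omega=\omega'=\omega_0$, or that $\omega$ and $\omega'$ are adjacent in $\Gamma$. If $0\le s<5T$, $0\le t,t'\le6T$ and $|t-t'|<T$, then
\[
 \sigma(\omega,s,t)\le\sigma(\omega',s+1,t').
\]
\end{lemma}

\begin{proof}
It suffices to show that
\[
 \bigl(x(\omega,s,t),\ x(\omega',s+1+T,t');\ \ x(\omega,s+T,t),\ x(\omega',s+1,t')\bigr)
\]
is rigid. The two equations in the definition are clear.

The difference of the flows of the last two points consists of four pieces:
\begin{itemize}
\item the path of $T-1$ arcs of $C$ from $v_{s+1}$ to $v_s$;
\item a crossing from $v_s$ to $v_t'$;
\item a path of $|t-t'|<T$ arcs on $C'$ from $v_t'$ to $v_{t'}'$;
\item a reversed crossing from $v_{t'}'$ to $v_{s+1}$.
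\end{itemize}
At least one of the crossings is a bridge, so this is a circuit. By \eqref{circuit}, a rounding of the midpoint with values in $\dom f$ takes these two flows with probability $1/2$ each.

If $\omega$ and $\omega'$ have the same $(\xi,\eta)$, this determines the rounding. Otherwise, suppose they form an edge of the second type; the third type is analogous. They are then $(\xi,\eta,0)$ and $(\xi',\eta,e_1)$, in some order. The rounding takes $\xi$ and $\xi'$ with probability $1/2$ each, and
\[
 k(\xi,\eta,e_1)+k(\xi',\eta,0)=k(\xi,\eta,0)+k(\xi',\eta,e_1)+1.
\]
The bound on $\EE f(X)$ therefore forces $\xi$ to occur with $\alpha=0$, and $\xi'$ with $\alpha=e_1$.
\end{proof}

For $i,j\in\{0,\ldots,6\}$ put $x[i,j]=x(\omega_0,iT,jT)$ and $F[i,j]=F(x[i,j])$. In $T$ applications of Lemma~\ref{monotone}, the parameter $t$ can change by any amount up to $T(T-1)\ge6T$. Every admissible $F$ therefore satisfies
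\begin{equation}\label{interlace}
 F[i+1,j]-F[i,j]\le F[i'+1,j']-F[i',j']\qquad(0\le i<i'\le5;\ 0\le j,j'\le6).
\end{equation}

Put $s^*=5T/2$ and $w^*=w(s^*,s^*,0)$. For a function $F$ on $\dom f$, let $\mu(F)$ denote $\mu(h)$ for $h(\xi,\eta)=F(\xi,\eta,w^*)$. The symmetry of the network fixes $w^*$, so it preserves $\mu$ as well as admissibility. By \eqref{muk},
\begin{equation}\label{muf}
 \mu(f)=3.
\end{equation}

\begin{lemma}\label{flat}
If $F$ is admissible and integer-valued, and $F[2,6]=F[3,6]=F[4,6]$, then $\mu(F)\in3\ZZ$.
\end{lemma}

\begin{proof}
The hypothesis says that $\sigma(\omega_0,2T,6T)=\sigma(\omega_0,3T,6T)=0$. Let $\omega\in\Gamma$ and $s\in\{s^*,s^*+2\}$. Both $s-2T$ and $3T-s$ are at least $L+4$. Four steps of Lemma~\ref{monotone} at $\omega_0$ suffice to move $t$ between $6T$ and $s^*$, and at most $L$ steps lead between $\omega_0$ and $\omega$. Any remaining steps can be spent at $\omega_0$. Thus $\sigma(\omega,s,s^*)$ lies between the two vanishing slopes, and
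\begin{equation}\label{zero}
 \sigma(\omega,s^*,s^*)=\sigma(\omega,s^*+2,s^*)=0\qquad(\omega\in\Gamma).
\end{equation}

Now write $s=s^*$. Let $z$ be the unit flow around the directed cycle $v_{s+1},v_{s+2},v_{s+3},o_2,o_2'$, and put
\[
 w_{00}=w^*,\qquad w_{10}=w(s+2,s,e_1),\qquad w_{01}=w_{00}+z,\qquad w_{11}=w_{10}+z.
\]
These flows belong to $W$, as do $w_{00}+d$ and $w_{10}+d$, and $\alpha(w_{ij})=(i,j)$. The differences $w_{10}-w_{01}$ and $w_{11}-(w_{00}+d)$ are circuits. Their vertices, in cyclic order, are respectively
\begin{align*}
 &v_s,\ v_{s+1},\ o_2',\ o_2,\ v_{s+3},\ v_{s+2},\ o_1,\ o_1',\ v_s',\\
 &v_{s+1},\ v_{s+2},\ o_1,\ o_1',\ v_s',\ v_s,\ v_{s-1},\ \ldots,\ v_{s+3},\ o_2,\ o_2'.
\end{align*}

Let $(\xi,\xi';\eta,\eta')$ be an elementary rectangle. Choose $\xi^0\in\{\xi,\xi'\}$ and $\eta^0\in\{\eta,\eta'\}$, and put
\[
 \xi^1=\xi',\qquad\eta^1=\eta',\qquad x_{ij}=(\xi^i,\eta^j,w_{ij}).
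\]
We claim that the quadruples
\begin{equation}\label{two}
 (x_{00},x_{11};\ x_{10},x_{01}),\qquad(x_{01},x_{10}+d;\ x_{11},x_{00}+d)
\end{equation}
are rigid. As $(\xi,\eta)$ is good, there are functions $A$ and $B$ such that
\[
 k(\zeta,\zeta',\alpha)=A(\zeta)+B(\zeta')+\alpha_1[\zeta=\xi]+\alpha_2[\zeta'=\eta]
\]
for $\zeta\in\{\xi,\xi'\}$ and $\zeta'\in\{\eta,\eta'\}$. The last two terms vanish at all points in \eqref{two}. This gives the equation for $f$ in the definition of rigidity, and the equation for the points is clear.

Consider a rounding of either midpoint that satisfies the bound on $\EE f(X)$. By \eqref{circuit}, it takes the two prescribed flows with probability $1/2$ each. The expectation of $A+B$ is determined by the midpoint, so the last two terms above vanish with probability one. Thus the event $\alpha_1=1$, which has probability $1/2$, implies $\zeta=\xi'$. If $\xi^0=\xi$, then $\zeta=\xi$ also has probability $1/2$, so it occurs exactly when $\alpha_1=0$. If $\xi^0=\xi'$, then $\zeta=\xi'$ always. In both cases $\zeta=\xi^{\alpha_1}$. Likewise $\zeta'=\eta^{\alpha_2}$, which proves the claim.

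By Lemma~\ref{connected} and \eqref{zero}, we have $F(x_{00}+d)=F(x_{00})$ and $F(x_{10}+d)=F(x_{10})$. The inequalities \eqref{adm} for the two quadruples \eqref{two} are then opposite to each other. Hence
\[
 F(\xi^0,\eta^0,w^*)=F(\xi',\eta^0,w_{10})+F(\xi^0,\eta',w_{01})-F(\xi',\eta',w_{11}).
\]
This holds for all four choices of $(\xi^0,\eta^0)$, and the right-hand side is the sum of a function of $\xi^0$ and a function of $\eta^0$. So $\Delta F(\,\cdot\,,\cdot\,,w^*)$ vanishes on the rectangle, and Lemma~\ref{three} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{proof}

We have seen that the function $g$ in \eqref{defg} is integer-valued and integrally convex. Suppose that it has a lift, and take $S,\gamma_0,\gamma$ for $g$ as in Lemma~\ref{binary}. For $x\in\dom f$ and $c\in\RR^m$ put
\[
 Y(x)=\{y\mid(x,y)\in S,\ \gamma_0+\gamma\cdot y=f(x)\},\qquad
 F_c(x)=\min\{c\cdot y\mid y\in Y(x)\}.
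\]
Each $Y(x)$ is a nonempty subset of $\{0,1\}^m$.

\medskip
{\bf Step 1: every $F_c$ is admissible.}
Let $(x,x';\hat x,\hat x')$ be rigid, with midpoint $\bar x$. Put $\theta=(f(x)+f(x'))/2$. Integral convexity and rigidity give $\tilde f(\bar x)=\theta$, so some $\ell\in\mathcal L$ has $\ell(\bar x)=\theta$.

Take $y\in Y(x)$ and $y'\in Y(x')$ attaining $F_c(x)$ and $F_c(x')$. Let $(X,Z)$ be a rounding of the midpoint of $(x,y)$ and $(x',y')$ with values in $S$. Then
\[
 \ell(X)\le g(X)\le\gamma_0+\gamma\cdot Z.
\]
Both outer terms have expectation $\theta$, so equality holds with probability one. By \eqref{ext}, $X\in\dom f$ and $Z\in Y(X)$. By rigidity, $X$ is uniform on $\{\hat x,\hat x'\}$. Therefore
\[
 F_c(\hat x)+F_c(\hat x')\le2\,\EE(c\cdot Z)=F_c(x)+F_c(x').
\]

\medskip
{\bf Step 2: a partition of the auxiliary variables.}
The square $\{0,\ldots,6\}^2$ has four sides, given by $j=0$, $j=6$, $i=0$ and $i=6$. For a side $\Sigma$ let
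\[
 Y_\Sigma=\bigcup_{(i,j)\in\Sigma}Y(x[i,j]).
\]
A {\em subcube} of $\{0,1\}^m$ is obtained by fixing some of the coordinates. Choose an inclusion-minimal subcube $Q$ that meets all four sets $Y_\Sigma$.

Every coordinate $y_l$ is constant on $Y_\Sigma\cap Q$ for some side $\Sigma$. This is trivial if $y_l$ is fixed in $Q$. Otherwise $Q\cap\{y_l=0\}$ misses some $Y_\Sigma$ by minimality, and then $y_l=1$ on $Y_\Sigma\cap Q$.

Assign one such side to each index $l$. Let $I$ be the set of indices assigned to $j=0$ or $j=6$. Let $J$ be the set of the remaining indices, which are assigned to $i=0$ or $i=6$.

\medskip
{\bf Step 3: $Q$ meets the fibers along the sides.}
Choose $\pi\in\{0,\pm1\}^m$ such that $Q$ is the set of minimizers of $\pi\cdot y$ on $\{0,1\}^m$, and let $\pi_0$ be the minimum value. Then $F_\pi\ge\pi_0$, and
\[
 P:=\{(i,j)\mid F_\pi[i,j]=\pi_0\}=\{(i,j)\mid Y(x[i,j])\cap Q\ne\emptyset\}.
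\]
If $(i,j),(i',j')\in P$ and $i'\ge i+2$, then \eqref{interlace} gives
\[
 F_\pi[i+1,j]+F_\pi[i'-1,j']\le F_\pi[i,j]+F_\pi[i',j']=2\pi_0.
\]
So $(i+1,j)$ and $(i'-1,j')$ also belong to $P$.

The set $P$ meets the sides $i=0$ and $i=6$. A point of $P$ can therefore be moved within $P$ to the right if $i\le4$, and to the left if $i\ge2$. As $P$ also meets the other two sides,
\begin{equation}\label{rows}
 \{1,\ldots,5\}\times\{0,6\}\subseteq P.
\end{equation}

\medskip
{\bf Step 4: neither group contributes to $\mu$.}
For $c\in\RR^m$ define
\[
 G_c(x)=\min\{c\cdot y\mid y\in Y(x),\ \pi\cdot y=F_\pi(x)\}\qquad(x\in\dom f).
\]
Since all sets involved are finite, $F_{M\pi+c}=MF_\pi+G_c$ for all sufficiently large $M$. At the points $x[i,j]$ with $(i,j)\in P$, the minimum defining $G_c$ is taken over $Y(x[i,j])\cap Q$.

Let $c$ be an integer vector supported on $I$. Write $c=c^0+c^6$, where $c^0$ and $c^6$ are supported on the indices assigned to $j=0$ and to $j=6$, respectively. Take a multiple $M$ of $3$ that is sufficiently large for both $c$ and $c^0$.

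By \eqref{rows}, the admissible function $F=F_{M\pi+c^0}$ satisfies $F[1,0]=\cdots=F[5,0]$. Hence \eqref{interlace} gives
\[
 0=F[2,0]-F[1,0]\le F[3,6]-F[2,6]\le F[4,6]-F[3,6]\le F[5,0]-F[4,0]=0.
\]
By \eqref{rows} and the choice of $c^6$, the difference $F_{M\pi+c}-F$ takes the same value at $x[2,6]$, $x[3,6]$ and $x[4,6]$. Lemma~\ref{flat} thus applies to $F_{M\pi+c}=MF_\pi+G_c$. Since $M\mu(F_\pi)\in3\ZZ$, we obtain
\[
 \mu(G_c)\in3\ZZ\qquad\text{for every integer vector $c$ supported on $I$.}
\]

Increasing one component of $c$ by $1$ increases each value of $G_c$ by an amount between $0$ and $1$. The sum $\mu$ has two positive and two negative terms, so $\mu(G_c)$ changes by at most $2$. Being a multiple of $3$, it does not change at all. Since $G_0=0$, we have $\mu(G_c)=0$ for all integer vectors supported on $I$. As $G_c$ is continuous and positively homogeneous in $c$, the same holds for all real vectors supported on $I$.

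The symmetry of the network exchanges the roles of $i$ and $j$ and preserves admissibility and $\mu$. Steps 3 and 4 therefore apply to $J$ as well, and
\begin{equation}\label{vanish}
 \mu(G_c)=0\qquad\text{if $c\in\RR^m$ is supported on $I$, or is supported on $J$.}
\end{equation}

\medskip
{\bf Step 5: the contradiction.}
Write $\gamma=\gamma^I+\gamma^J$, with the two parts supported on $I$ and on $J$. Every $y\in Y(x)$ satisfies $\gamma^I\cdot y=f(x)-\gamma_0-\gamma^J\cdot y$. Hence
\[
 G_{\gamma^I}=f-\gamma_0+G_{-\gamma^J}.
\]
By \eqref{vanish}, this gives $\mu(f)=0$, contradicting \eqref{muf}. Therefore $g$ has no lift. \qed

\section{Concluding Remarks}\label{concl}

Table~\ref{summary} summarizes the results. The dimension $n$ in Theorem~\ref{main} is large, mainly because of the $T^2$ bridges, and we have not tried to minimize it.

We do not know whether a counterexample exists on $\{0,\ldots,K\}^n$ for $2\le K\le5$, or whether one can be discrete midpoint convex in either of the senses considered in \cite{MM}. Our proof uses exact equalities in the rigid quadruples. It therefore does not decide whether every integrally convex function on a finite box is a limit of functions with lifts.

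\begin{table}[ht]
\caption{Existence of lifts for integrally convex functions}\label{summary}
\begin{center}
\begin{tabular}{l|c|l}
\hline
effective domain contained in & a lift always exists & reference\\
\hline
$\{0,1\}^n$ & true & Prop.~\ref{positive}(a)\\
$\{0,\ldots,K\}\times\{0,1\}^{n-1}$ (integer values) & true & Prop.~\ref{positive}(b)\\
$\{0,\ldots,K\}^n$, $2\le K\le5$ & not settled & \\
$\{0,\ldots,K\}^n$, $K\ge6$ & false for some $n$ & Th.~\ref{main}\\
\hline
\end{tabular}
\end{center}
\end{table}

\end{document}
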